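# Worst-Case Sensitivity of Informed Pooled Testing with Quantitative Assays

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooled testing with a quantitative assay can save tests by subtracting individual results from the pool result and stopping when the remainder is small. Mini-pooling with algorithm (MPA) (May et al., 2010) does this in random order, and marker-assisted MPA (mMPA) (Liu et al., 2017) in decreasing order of a risk score. Liu et al. (2020) bounded the sensitivity of both from above and suggested that a good score improves it. We ask how much sensitivity the subtraction can lose under multiplicative measurement error, and obtain sharp bounds that hold for every pool size and every distribution of true values. For lognormal errors with log-scale standard deviation $\sigma$, mMPA retains at least a fraction $\Phi(-\sigma/2)<1/2$ of the sensitivity of individual testing. A perfect risk score comes arbitrarily close to this bound, however precise the assay. Random order is safer: for $\sigma\le 1/2$, the sensitivity of MPA is at least $3/4$ of the squared sensitivity of individual testing, and $3/4$ is the best constant. At usual pool sizes and error levels, a perfect score exactly doubles the worst-case miss rate for failures far above the cutoff. We also find the cheapest linear stopping rule that guarantees a prescribed sensitivity.

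## 1 Introduction

In the pooling method of Dorfman (1943), also called mini-pooling (MP), $K$ samples are assayed as one mixture and are assayed separately only if the mixture is positive. With a binary assay, a positive individual has to be detected twice. Under the usual assumptions, the sensitivity of MP is therefore the square of that of individual testing (IND) (Kim et al., 2007).

A quantitative assay measures a value $V\ge0$, and a failure is a value above a cutoff $C$. The leading example is HIV treatment monitoring, where $V$ is viral load and $C$ is typically 1,000 copies/mL. For such assays, May et al. (2010) introduced MPA. The samples of a positive pool are tested one at a time, each result is subtracted from the pool total, and testing ends when the remainder is at most $C$. Liu et al. (2017) introduced mMPA, which starts with the samples of highest estimated risk. Liu et al. (2020) showed that mMPA needs no more assays than MPA, and that stronger scores save more.

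Less is known about accuracy. These and related procedures have mainly been assessed by simulation (May et al., 2010; Hanscom, 2014; Brand, 2016; Liu et al., 2017). Nguyen et al. (2019) model the loss of sensitivity through dilution, which is a different mechanism. The only general result we know for the subtraction step is that of Liu et al. (2020), who obtained

$$
\mathrm{SENS}_{\rm IND}^2\le \mathrm{SENS}_{\rm MP}\le \mathrm{SENS}_{\rm IND},\qquad
\max(\mathrm{SENS}_{\rm MPA},\mathrm{SENS}_{\rm mMPA})\le \mathrm{SENS}_{\rm MP} \tag{1}
$$

under multiplicative errors. This gives no lower bound for MPA or mMPA. They left the comparison of the two open, but suggested that a good score favors mMPA, since a perfect score should bring its sensitivity close to that of MP.

That reasoning is correct for pools with one failure. Now consider a pool with two failures, of 100,000 and 10,000 copies/mL, whose other values are zero. Let the errors be lognormal with $\sigma=0.25$. An individual test would practically never miss either failure. If the larger is tested first, however, its reading exceeds the measured pool total with probability $\Phi\{-\log(1.1)/(\sqrt2\sigma)\}=0.39$, and the smaller is then cleared without a test. A perfect score always chooses this order. MPA chooses it half of the time.

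We determine how large this loss can be. First, we give the best lower bound on sensitivity that holds for every testing order, and show that a perfect score does not improve it. Second, we prove a higher sharp bound for random order. Third, we compute the worst case at a given pool size and prevalence. Finally, we characterize the linear stopping rules that guarantee a prescribed sensitivity.

The proofs compare one error with a weighted average of others. Proschan (1965) studied weighted averages of symmetric log-concave variables, but multiplicative errors are skewed. We use a reflection argument and the inequality of Ehrhard (1983). Applying the latter to the distribution function of a convex function is an idea taken from Kwapień (1994) and Paouris and Valettas (2018).

Section 2 sets up the model, and Section 3 states the sensitivity bounds. Section 4 treats stopping rules, Section 5 gives numerical illustrations, and Section 6 discusses limitations. All proofs are in the Appendix.

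## 2 Notations and Definitions

### 2.1 Notations

We use the model of Liu et al. (2020). The true values $V_1,\dots,V_K\ge0$ are independent with distribution $F$, and their total is $T$. The cutoff is $C>0$, and the prevalence is $p=\Pr(V>C)\in(0,1)$. The pool assay, multiplied by $K$, reports $\varepsilon_0T$. An assay of sample $i$ reports $\widetilde V_i=\varepsilon_iV_i$.

The errors $\varepsilon_0,\dots,\varepsilon_K$ are independent copies of a positive variable $\varepsilon$, and are independent of all values and scores. We assume throughout that $\log\varepsilon$ has a symmetric unimodal density centered at zero, and that $\mu=\mathbb E\varepsilon$ is finite. Then $\varepsilon\overset d=1/\varepsilon$ and $\mu\ge1$. The errors are *lognormal* if $\log\varepsilon\sim N(0,\sigma^2)$ with $\sigma>0$.

Logarithms are natural. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

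### 2.2 Testing Orders and Sensitivity

A *testing order* is a random permutation $\pi$ of the samples that is independent of the errors. It may depend in any way on the true values and risk scores. MPA uses a uniformly random order, independent of the values. mMPA sorts the samples by decreasing score.

To vary $F$ while holding the quality of a score fixed, write $V=F^{-1}(U)$ with $U$ uniform on $(0,1)$. The *normal score with correlation* $\rho$ is

$$
S=\rho\,\Phi^{-1}(U)+\sqrt{1-\rho^2}\,Z,
$$

where $Z$ is an independent standard normal variable. For $\rho\in[0,1]$, $V$ is stochastically increasing in $S$, as Liu et al. (2020) require. The case $\rho=0$ gives MPA, and $\rho=1$ gives the *perfect score*.

The sample in position $j$ is tested if and only if

$$
\varepsilon_0T>C+\sum_{l<j}\widetilde V_{\pi_l}. \tag{2}
$$

It is declared a failure if it is tested and its own reading exceeds $C$. MP tests all samples when $\varepsilon_0T>C$.

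The sensitivity is the expected number of correctly declared failures in a pool, divided by $Kp$. This agrees with the formulas of Liu et al. (2020). With $d(v)=\Pr(\varepsilon v>C)$, we have $\mathrm{SENS}_{\rm IND}=\mathbb E\{d(V)\mid V>C\}$. One may instead classify the last sample from (2) alone, without testing it. This can only raise the sensitivity, so our lower bounds remain valid.

## 3 Sensitivity of mMPA and MPA

### 3.1 mMPA Procedure

Let $\theta=\Pr(\varepsilon>\mu)$ be the probability that an error exceeds its mean. For lognormal errors, $\theta=\Phi(-\sigma/2)$.

**Theorem 1.**

*(a) For every $K$, every $F$ and every testing order,*

$$
\mathrm{SENS}\ge\theta\,\mathrm{SENS}_{\rm IND}.
$$

*(b) Fix $p\in(0,1)$ and $\rho\in(0,1]$, and let mMPA use the normal score with correlation $\rho$. There is a sequence of pool sizes and distributions of prevalence $p$ along which $\mathrm{SENS}_{\rm IND}$ and $\mathrm{SENS}_{\rm MP}$ tend to $1$, while*

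$$
\mathrm{SENS}_{\rm mMPA}\to\theta,\qquad \mathrm{SENS}_{\rm MPA}\to\mathbb E\min(1,\varepsilon/\mu).
$$

*For lognormal errors, the second limit equals $2\theta$.*

Appendix A.1 contains the proof. The constant $\theta$ is thus sharp, both for the perfect score and for arbitrarily weak normal scores. For any small $\sigma$, there are settings in which MPA finds nearly all failures and mMPA with a perfect score finds fewer than half.

The disadvantage of the perfect score is not confined to extreme distributions, as the next result shows (see Appendix A.2).

**Proposition 2.** *Suppose that all non-failures have value zero. For every $K$ and every such $F$, the perfect score maximizes the expected number of untested failures among all testing orders. Consequently, for every order $\pi$,*

$$
\mathrm{SENS}_{\rm perfect}\le \mathrm{SENS}_\pi+(1-\mathrm{SENS}_{\rm IND}).
$$

### 3.2 MPA Procedure

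For random order, the first inequality in (1) has the following counterpart.

**Theorem 3.** *For lognormal errors with $\sigma\le1/2$, every $K$ and every $F$,*

$$
\mathrm{SENS}_{\rm MPA}\ge\tfrac34\,\mathrm{SENS}_{\rm IND}^2 .
$$

*For no such $\sigma$ can $3/4$ be replaced by a larger constant.*

The constant comes from pools with one dominant value. That sample precedes a given failure with probability $1/2$, and its reading then exceeds the measured total with probability $1/2$. The proof, in Appendices A.3 and A.4, shows that no way of spreading the load over several samples is worse.

Some restriction on $\sigma$ is necessary. By Theorem 1(b), the inequality is false for $\sigma\ge0.64$, where $2\theta<3/4$.

### 3.3 Comparison at a Given Pool Size and Prevalence

The preceding constants are approached in large pools. We now fix $K$ and $p$. To separate the effect of subtraction from ordinary errors near the cutoff, let $\mathcal F_\lambda$, $\lambda>1$, consist of the distributions with $\Pr(V>C)=\Pr(V\ge\lambda C)=p$. Define the worst-case miss rate for failures far above the cutoff by

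$$
\mathrm{MISS}=\lim_{\lambda\to\infty}\ \sup_{F\in\mathcal F_\lambda}(1-\mathrm{SENS}).
$$

The limit exists because the classes decrease in $\lambda$. Let

$$
\beta=1-\frac{1-(1-p)^K}{Kp},
$$

which is the proportion of failures left after one failure is removed from each pool that has any.

**Theorem 4.** *Suppose that the errors are lognormal.*

*(a) $\mathrm{MISS}_{\rm IND}=\mathrm{MISS}_{\rm MP}=0$.*

*(b) If $\sigma\le1/2$, then $\mathrm{MISS}_{\rm MPA}=\beta/4$.*

*(c) With the perfect score, $\beta/2\le\mathrm{MISS}_{\rm mMPA}\le\Phi(\sigma/2)\,\beta$. If $\sigma\le0.28$ and $K\le2+2.4/\sigma$, then*

$$
\mathrm{MISS}_{\rm mMPA}=\beta/2 .
$$

*The upper bounds in (c) hold for every testing order.*

Appendix A.5 contains the proof. The conditions for equality cover all pool sizes ($K\le10$) and positive error levels ($\sigma\le0.25$) in the illustrations of Liu et al. (2020). In this range, a perfect score exactly doubles the worst-case miss rate, and a more precise assay does not reduce it.

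## 4 Stopping Rules with Guaranteed Sensitivity

Lowering the cutoff in (2) does not remove the problem, because the error in the remainder grows with the amount subtracted. The subtracted readings must also be discounted. For $a,b>0$, the *linear rule* $(a,b)$ tests the sample in position $j$ if and only if

$$
\varepsilon_0T>aC+b\sum_{l<j}\widetilde V_{\pi_l}. \tag{3}
$$

Individual readings are still compared with $C$, so the specificity is at least that of individual testing. MPA and mMPA use $a=b=1$.

**Theorem 5.** *Suppose that the errors are lognormal, and that $\alpha\in(0,1)$ satisfies $z=\Phi^{-1}(1-\alpha)\ge\sqrt2\sigma$. Put*

$$
a^*=e^{-\sigma z},\qquad b^*=e^{-\sqrt2\sigma z}.
$$

*(a) The rule $(a,b)$ satisfies $\mathrm{SENS}\ge(1-\alpha)\,\mathrm{SENS}_{\rm IND}$ for every $K$, $F$ and testing order if and only if $a\le a^*$ and $b\le b^*$. These conditions are necessary already for the perfect score.*

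*(b) The rule $(1,b^*)$ satisfies $\mathrm{SENS}\ge(1-\alpha)\,\mathrm{SENS}_{\rm IND}^2$ for every $K$, $F$ and testing order.*

Appendix A.6 contains the proof. For $\alpha=0.05$, the hypothesis holds whenever $\sigma\le1.16$.

Increasing $a$ or $b$ can only make testing stop earlier. Hence, for every set of readings, $(a^*,b^*)$ uses the fewest assays among the linear rules with guarantee (a). It depends on $\sigma$ and $\alpha$ but not on $F$, $K$ or the score. The rule $(1,b^*)$ keeps the usual definition of a positive pool and never uses more assays than MP.

## 5 Illustrations

### 5.1 Numerical Examples

Table 1 gives the constants of Theorems 1 and 5. All numbers in this section are computed from closed formulas.

**Table 1.** Guaranteed fraction $\theta$ of $\mathrm{SENS}_{\rm IND}$ under the usual rule, and the coefficients that raise the guarantee to 0.95.

| $\sigma$ | $\theta$ | $a^*$ | $b^*$ |
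|---|---|---|---|
| 0.05 | 0.490 | 0.921 | 0.890 |
| 0.10 | 0.480 | 0.848 | 0.792 |
| 0.15 | 0.470 | 0.781 | 0.705 |
| 0.25 | 0.450 | 0.663 | 0.559 |

The accuracy simulation of Liu et al. (2020) uses exponential values with mean 400 and $C=1{,}000$. In that model only a fraction $e^{-2.5}\approx0.08$ of failures exceed $2C$. One failure therefore almost never dominates another, and the simulation is far from the worst case.

### 5.2 Application to HIV Treatment Monitoring

Viral loads of patients with treatment failure can differ by orders of magnitude. The example in Section 1 shows that a tenfold difference already matters. Table 2 evaluates Theorem 4 at the prevalence $p=0.21$ of the clinic population studied by Liu et al. (2020). The entries are worst cases at that prevalence, not estimates for that clinic.

**Table 2.** Worst-case sensitivity $1-\mathrm{MISS}$ for $p=0.21$ and any $0<\sigma\le0.28$.

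| $K$ | $\beta$ | MP | MPA | mMPA, perfect score |
|---|---|---|---|---|
| 3 | 0.195 | 1 | 0.951 | 0.902 |
| 5 | 0.341 | 1 | 0.915 | 0.830 |
| 8 | 0.495 | 1 | 0.876 | 0.752 |
| 10 | 0.569 | 1 | 0.858 | 0.716 |

## 6 Discussion

A risk score saves assays by moving large values to the front of the order. Under multiplicative error, it also moves the largest absolute errors to the front, where they affect every later stopping decision. A score can still improve sensitivity in a particular population, for example when pools rarely contain two failures. Our results show that such an improvement cannot be inferred from the strength of the score or the precision of the assay.

The rules of Theorem 5 remove the need to know the distribution, but they have a cost. When one value dominates the pool, they test all remaining samples with probability close to $1-\alpha$. For fixed true values, their decisions converge to the error-free decisions as $\sigma\to0$, provided that no true remainder equals $C$.

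We have assumed independent errors with a common law. Detection limits, errors shared within an assay run, and orders chosen from the observed readings are not covered. Theorem 1 holds for all symmetric unimodal log-errors with $\mu<\infty$, whereas Theorems 3–5 use lognormality. We have not determined the best constant in Theorem 3 for $\sigma>1/2$.

## Appendix

Whether a sample is tested does not depend on its own error. Given the true values, a failure of value $v$ is therefore found with probability $d(v)$ times the probability that it is tested. We use this fact throughout.

### A.1 Proof of Theorem 1

**Lemma 6.** *If $w_0,\dots,w_n\ge0$ sum to one, then $\Pr(\varepsilon_0>w_0+\sum_{i=1}^n w_i\varepsilon_i)\ge\theta$.*

*Proof.* Put $Y=w_0+\sum w_i\varepsilon_i$ and $Y'=w_0+\sum w_i/\varepsilon_i$. These have the same distribution, and $YY'\ge1$ by the Cauchy–Schwarz inequality. Write

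$$
\log Y=D+B,\qquad \log Y'=D-B,
$$

so that $D\ge0$. Let $Q(x)=\Pr(\log\varepsilon>x)$.

Among intervals of a given length, the one centered at zero has the largest probability under a symmetric unimodal density (the one-dimensional case of Anderson, 1955). For fixed $D\ge0$ and $B$, symmetry then gives

$$
Q(D+B)+Q(D-B)=1-\Pr(|\log\varepsilon-B|\le D)\ge1-\Pr(|\log\varepsilon|\le D)=2Q(D).
$$

Taking expectations, $\Pr(\varepsilon_0>Y)\ge\mathbb EQ(D)$.

The variable $\log Y$ is integrable, since it lies between $\sum w_i\log\varepsilon_i$ and $Y$. Moreover, $\mathbb ED=\mathbb E\log Y\le\log\mathbb EY\le\log\mu$. The function $Q$ is nonincreasing and convex on $[0,\infty)$, so Jensen's inequality gives $\mathbb EQ(D)\ge Q(\log\mu)=\theta$. ∎

*Proof of (a).* Condition on the values and the order. Consider a failure, let $A$ be the set of samples before it, and put $W=\sum_{i\in A}V_i$. Since $T>C+W$, the failure is tested whenever

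$$
\varepsilon_0>\frac{C}{C+W}+\sum_{i\in A}\frac{V_i}{C+W}\,\varepsilon_i .
$$

By Lemma 6, this has probability at least $\theta$. Multiplying by $d(v)$, summing over failures and taking expectations proves (a). ∎

*Proof of (b).* Let $C<v<M$ and $0<\delta<p$. Let $F$ put masses $1-p$, $p-\delta$ and $\delta$ at $0$, $v$ and $M$, and take $K=1+\lceil n/\delta\rceil$. We let $M\to\infty$, $\delta\to0$, $n\to\infty$ and $v\to\infty$, in that order, and then choose a diagonal sequence.

IND and MP have sensitivity at least $d(v)^2$, which tends to one. Samples of value $M$ form a vanishing fraction $\delta/p$ of the failures. It is thus enough to find the limiting probability that sample 1 is tested, given $V_1=v$.

Let $N$ be the number of samples of value $M$, and let $J$ of them precede sample 1. The law of $(N,J)$ does not depend on $M$. Given $(N,J)$ with $N\ge1$, divide (2) by $M$. As $M\to\infty$, the probability that sample 1 is tested tends to

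$$
\Pr(N\varepsilon_0>\varepsilon_1+\dots+\varepsilon_J). \tag{4}
$$

As $\delta\to0$, $N$ converges in law to a Poisson variable with mean $n$.

For mMPA, let $\eta(\delta)=\Pr(S_2\le S_1\mid U_2>1-\delta)$. Since $\rho>0$, we have $\eta(\delta)\to0$. By a union bound,

$$
\Pr(J\ne N\mid V_1=v)\le\frac{(K-1)\,\delta\,\eta(\delta)}{p-\delta}\to0 .
$$

With $J=N\to\infty$, the law of large numbers shows that (4) tends to $\Pr(\varepsilon_0>\mu)=\theta$.

For MPA, $J$ is uniform on $\{0,\dots,N\}$ given $N$. The average of (4) then tends to

$$
\int_0^1\Pr(\varepsilon>t\mu)\,dt=\mathbb E\min(1,\varepsilon/\mu).
$$

For lognormal errors, $\Pr(\varepsilon>\mu)$ and $\mathbb E(\varepsilon/\mu;\ \varepsilon\le\mu)$ both equal $\Phi(-\sigma/2)$, so this limit is $2\theta$. ∎

### A.2 Proof of Proposition 2

Condition on the values and the order. Samples of value zero do not affect (2). The $j$th failure in the order is preceded by $j-1$ failures. When sorted, their values are termwise at most the $j-1$ largest values in the pool. Because the errors are independent and identically distributed, the sum in (2) is stochastically largest when the predecessors are those $j-1$ largest values.

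Hence the expected proportion $r_\pi$ of failures that are tested is smallest for the perfect score. A tested failure is missed only if its own reading is at most $C$. Therefore

$$
\mathrm{SENS}_{\rm perfect}\le r_{\rm perfect}\le r_\pi\le \mathrm{SENS}_\pi+(1-\mathrm{SENS}_{\rm IND}). \qquad∎
$$

### A.3 Inequalities for Lognormal Sums

From here on, the errors are lognormal. Let $\mathbf Z$ be a standard normal vector. The inequality of Ehrhard (1983) states that, for closed convex sets $A,B$ of positive probability and $\tau\in(0,1)$,

$$
\Phi^{-1}\Pr\{\mathbf Z\in\tau A+(1-\tau)B\}\ge\tau\,\Phi^{-1}\Pr(\mathbf Z\in A)+(1-\tau)\,\Phi^{-1}\Pr(\mathbf Z\in B).
$$

The next lemma is the tangent-line argument of Kwapień (1994), applied at an arbitrary point.

**Lemma 7.** *Let $G=g(\mathbf Z)$, where $g$ is real-valued, convex and nonconstant. Suppose that $\Pr(G<x)>0$, and put $\zeta=\Phi^{-1}\Pr(G\le x)$. Then $\zeta$ is finite, and there is $t\in(0,\infty)$ such that*

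$$
\Pr(G\le y)\le\Phi\{\zeta+(y-x)/t\}\quad\text{for all }y. \tag{5}
$$

*In particular,*

$$
\mathbb EG\ge x-t\zeta,\qquad \log\mathbb Ee^G\ge x-t\zeta+t^2/2. \tag{6}
$$

*Proof.* Let $H(y)=\Phi^{-1}\Pr(G\le y)$. A nonconstant convex function is unbounded above, so $H<\infty$ everywhere. By hypothesis, $H$ is finite near $x$. Ehrhard's inequality for the sublevel sets of $g$ shows that $H$ is concave where it is finite.

Thus $H$ lies below a supporting line at $x$. The slope of this line is positive, because $H(y)\to\infty$ as $y\to\infty$. Calling the slope $1/t$ gives (5). This says that $G$ is stochastically at least a $N(x-t\zeta,t^2)$ variable, which implies (6). ∎

Define

$$
\psi(w)=\Phi\Big(\frac{\log w}{\sqrt2\sigma}\Big),\quad\psi(0)=0,\qquad
\gamma=\frac{e^{\sigma^2}-1}{2\sigma\sqrt{2\pi}} .
$$

Thus $\psi(w)=\Pr(\varepsilon_0\le w\varepsilon_1)$. The main estimate bounds the effect of spreading the weight $w$ over several samples. Sums over $i\ne l$ run over ordered pairs.

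**Lemma 8.** *Let $\sigma\le1/2$, and let $u_1,\dots,u_n\ge0$ have sum $W\le1$. Then*

$$
\Pr\Big(\varepsilon_0\le\sum_i u_i\varepsilon_i\Big)\le\psi(W)+\gamma\sum_{i\ne l}u_iu_l .
$$

*Proof.* We may assume $W>0$. Put $w_i=u_i/W$, $q=\sum_{i\ne l}w_iw_l$, $x=-\log W\ge0$ and $s=\sqrt2\sigma$. Write $\varepsilon_i=e^{\sigma Z_i}$ and

$$
G=\log\sum_i w_ie^{\sigma(Z_i-Z_0)} .
$$

This is a convex function of $(Z_0,\dots,Z_n)$, and it has a positive density on $\mathbb R$. The probability to be bounded is $\Phi(-\zeta)$, with $\zeta$ as in Lemma 7.

*Moments.* We have $\mathbb Ee^G=e^{\sigma^2}$. Let $m=\mathbb EG=\mathbb E\log\sum w_i\varepsilon_i$. Concavity of the logarithm gives $0\le m\le\sigma^2/2\le1/8$. Using $\varepsilon\overset d=1/\varepsilon$ and Jensen's inequality,

$$
2m=\mathbb E\log\sum_{i,l}w_iw_l\frac{\varepsilon_i}{\varepsilon_l}\le\log\{1+(e^{\sigma^2}-1)q\}\le(e^{\sigma^2}-1)q. \tag{7}
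$$

*The range of $t$.* Since $G\le\max_i\sigma(Z_i-Z_0)$,

$$
\Pr(G>y)\le n\Phi(-y/s),\qquad \Pr(G\le y)\ge2^{-n}\Phi(y/\sigma).
$$

For the second bound, restrict to the event that $Z_1,\dots,Z_n\le0$. Comparison with (5) as $y\to\infty$ and as $y\to-\infty$ gives $\sigma\le t\le s$. Write $t=rs$, so that $1/\sqrt2\le r\le1$. The two inequalities in (6) now give

$$
s\zeta\ge\frac{x-c}{r},\qquad\text{where } c=\min\{m,\ \sigma^2(1-r^2)\}\in[0,1/8].
$$

*A bound on $\zeta$.* We claim that

$$
s\zeta\ge x-\sqrt2\,c\,e^{-2x}. \tag{8}
$$

Suppose first that $x\le c$. Since $1/r\le\sqrt2$ and $2\sqrt2c\le\sqrt2-1$,

$$
s\zeta\ge\sqrt2(x-c)\ge x-\sqrt2c(1-2x)\ge x-\sqrt2ce^{-2x}.
$$

Suppose next that $x>c$. We have $r^2\le1-c/\sigma^2\le1-4c$, so $1/r\ge1+2c$. Hence

$$
s\zeta\ge(x-c)(1+2c)=x-c\{1-2(x-c)\}\ge x-ce^{2c}e^{-2x}.
$$

As $e^{2c}\le e^{1/4}<\sqrt2$, this proves (8).

Finally, $c\le m$, $e^{-2x}=W^2$ and $\varphi\le1/\sqrt{2\pi}$. By (8) and (7),

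$$
\Phi(-\zeta)\le\Phi(-x/s)+\frac{mW^2}{\sigma\sqrt{2\pi}}\le\psi(W)+\gamma qW^2 ,
$$

and $qW^2=\sum_{i\ne l}u_iu_l$. ∎

**Lemma 9.** *Let $\sigma\le1/2$, and let $w_1,\dots,w_n\ge0$ sum to one. Let $A$ be a random subset of $\{1,\dots,n\}$, independent of the errors. Suppose that $A$ has the same law as its complement, and that $\Pr(i,l\in A)\le1/3$ for all $i\ne l$. Then*

$$
\Pr\Big(\varepsilon_0\le\sum_{i\in A}w_i\varepsilon_i\Big)\le\frac14 .
$$

*Proof.* We first show that

$$
\psi(u)+\psi(1-u)\le\tfrac12-0.46\,u(1-u),\qquad0\le u\le1. \tag{9}
$$

On $[0,1]$, $\psi$ is nondecreasing in $\sigma$. So we may take $\sigma=1/2$ and, by symmetry, $u\le1/2$.

For $w\in[1/2,1]$,

$$
\psi'(w)=\pi^{-1/2}\exp\{-(\log w)(1+\log w)\}\ge\pi^{-1/2}>0.564 .
$$

Thus $\psi(1-u)\le\frac12-0.564u$.

Next, $\log\psi(w)$ is a concave function of $\log w$, because $\Phi$ is log-concave. Put $y=\sqrt2\log2$. Then $\psi(1/2)=\Phi(-y)<0.164$ and $\varphi(y)>0.246$. The slope at $w=1/2$ is therefore $\sqrt2\varphi(y)/\Phi(-y)>2$, and

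$$
\psi(u)\le\psi(1/2)(2u)^2\le0.656u^2 .
$$

For $u\le1/2$ we have $0.196u\le0.104$, so $-0.564u+0.656u^2\le-0.46u(1-u)$. This proves (9).

Now put $W=\sum_{i\in A}w_i$ and $q=\sum_{i\ne l}w_iw_l$. By assumption, $W\overset d=1-W$ and $\Pr(i\in A)=1/2$. Hence $\Pr(i\in A,\ l\notin A)\ge1/6$ for $i\ne l$, so that $\mathbb E\{W(1-W)\}\ge q/6$. By Lemma 8 and (9), the probability in question is at most

$$
\mathbb E\psi(W)+\frac{\gamma q}{3}\le\frac14-\frac q6\,(0.23-2\gamma).
$$

The constant $\gamma$ increases with $\sigma$ and is below $0.114$ at $\sigma=1/2$. This completes the proof. ∎

### A.4 Proof of Theorem 3

Condition on the values. Consider a failure of value $v$, let $A$ be the set of samples before it, and put $W=T-v$. By (2), the failure is tested if both of the events

$$
E_1=\{\varepsilon_0v>C\},\qquad E_2=\Big\{\varepsilon_0W\ge\sum_{i\in A}V_i\varepsilon_i\Big\}
$$

occur.

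Reversing the order shows that $A$ has the same law as its complement among the other samples. Any two other samples both lie in $A$ with probability $1/3$. If $W>0$, Lemma 9 with $w_i=V_i/W$ gives $\Pr(E_2)\ge3/4$. If $W=0$, then $E_2$ is certain.

Both $\mathbf 1(E_1)$ and $\Pr(E_2\mid\varepsilon_0)$ are nondecreasing functions of $\varepsilon_0$, so their covariance is nonnegative. Hence

$$
\Pr(E_1\cap E_2)\ge d(v)\Pr(E_2). \tag{10}
$$

The failure is thus found with probability at least $\frac34d(v)^2$. By Jensen's inequality,

$$
\mathrm{SENS}_{\rm MPA}\ge\tfrac34\,\mathbb E\{d(V)^2\mid V>C\}\ge\tfrac34\,\mathrm{SENS}_{\rm IND}^2 .
$$

Sharpness follows from Theorem 4(a) and (b), proved next, because $\beta\to1$ as $K\to\infty$. ∎

### A.5 Proof of Theorem 4

For $F\in\mathcal F_\lambda$, IND and MP miss a failure with probability at most $2\Pr(\varepsilon\le1/\lambda)$. This proves (a). Below, $n$ denotes the number of failures in the pool, so that $\mathbb E\max(n-1,0)=Kp\beta$.

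*Lower bounds.* Let non-failures be zero, and let $\log(V/\lambda C)$ be uniform on $[0,L]$ for failures. Let $L\to\infty$. In probability, every failure tends to infinity, and the ratio of any other value to the largest value tends to zero.

Divide the observed remainder by the largest value. Until the largest sample has been subtracted, the result tends to $\varepsilon_0>0$. Afterwards it tends to $\varepsilon_0-\varepsilon'$, where $\varepsilon'$ is the error of that sample. So the largest failure and those before it are found with probability tending to one. Each later failure is missed with probability tending to $1/2$.

With the perfect score there are $n-1$ later failures, and with MPA there are $(n-1)/2$ on average. The miss rates therefore tend to $\beta/2$ and $\beta/4$.

*Upper bounds.* Let $F\in\mathcal F_\lambda$, and condition on the values and the order, with $n\ge1$. Let $T'\ge\lambda C$ be the total of the failures, and give failure $i$ the weight $w_i=V_i/T'$. Let $A_j$ consist of the first $j$ failures in the order, and put

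$$
P_j=\Pr\Big(\varepsilon_0\le\sum_{i\in A_j}w_i\varepsilon_i\Big),\qquad P_0=0 .
$$

If the $(j+1)$th failure is not tested, then

$$
\varepsilon_0\le\sum_{i\in A_j}w_i\varepsilon_i+\frac R\lambda,\qquad R=1+\sum_{i:\,V_i\le C}\varepsilon_i .
$$

The variable $\varepsilon_0$ has a bounded density and is independent of the right side, and $\mathbb ER\le K\mu$. So this event has probability at most $P_j+O(1/\lambda)$. A failure's own reading is at most $C$ with probability at most $\Pr(\varepsilon\le1/\lambda)$. The expected number of missed failures is therefore at most

$$
\sum_{j=1}^{n-1}P_j+o(1)
$$

as $\lambda\to\infty$, uniformly in the values and the order. It remains to bound the sum for $n\ge2$.

For MPA, average over the order, and let $J$ be an independent uniform index in $\{1,\dots,n-1\}$. The set $A_J$ has the same law as its complement among the failures, and for $i\ne l$,

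$$
\Pr(i,l\in A_J)=\frac1{n-1}\sum_{j=1}^{n-1}\frac{j(j-1)}{n(n-1)}=\frac{n-2}{3(n-1)}\le\frac13 .
$$

By Lemma 9, the average of the sum is at most $(n-1)/4$.

For an arbitrary order, Lemma 6 gives $P_j\le1-\theta=\Phi(\sigma/2)$. So the sum is at most $(n-1)\Phi(\sigma/2)$.

Finally, suppose that $\sigma\le0.28$ and $K\le2+2.4/\sigma$. Then $\gamma\le0.208\sigma$, so $(n-2)\gamma\le1/2$. Log-concavity gives $\Phi(y)\le\frac12e^{y\sqrt{2/\pi}}$, and hence

$$
\psi(w)\le\tfrac12w^{1/(\sigma\sqrt\pi)}\le\tfrac12w^2\qquad(0\le w\le1).
$$

With $q=\sum_{i\ne l}w_iw_l=1-\sum_iw_i^2$, it follows that $P_1\le(1-q)/2$. Lemma 8 gives $P_j\le\frac12+\gamma q$ for $j\ge2$. Thus

$$
\sum_{j=1}^{n-1}P_j\le\frac{n-1}2-q\Big\{\frac12-(n-2)\gamma\Big\}\le\frac{n-1}2 .
$$

Taking expectations in each of the three bounds and dividing by $Kp$ proves (b) and (c). ∎

### A.6 Proof of Theorem 5

The following lemma says that sufficiently high quantiles of jointly lognormal variables are subadditive.

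**Lemma 10.** *Let $N_1,\dots,N_n$ be jointly normal with standard marginals. Let $0<s_i\le z$ and $u_i\ge0$, with $\sum u_i=1$. Then*

$$
\Pr\Big\{\sum_iu_ie^{s_i(N_i-z)}>1\Big\}\le\Phi(-z).
$$

*Proof.* By convexity, $e^{s_iy}-1\le(s_i/z)(e^{zy}-1)$ for all real $y$. The event therefore implies $\sum_iu_is_i\{e^{z(N_i-z)}-1\}>0$. Equivalently,

$$
G:=\log\sum_iw_ie^{zN_i}>z^2,\qquad w_i=\frac{u_is_i}{\sum_lu_ls_l}.
$$

Here $G$ is a nonconstant convex function of a standard normal vector, and $\mathbb Ee^G=e^{z^2/2}$. In particular, $\Pr(G<z^2)>0$. Lemma 7 at $x=z^2$ gives $z^2/2\ge z^2-t\zeta+t^2/2$. Hence

$$
t\zeta\ge(z^2+t^2)/2\ge tz,
$$

and $\Pr(G>z^2)=\Phi(-\zeta)\le\Phi(-z)$. ∎

*Sufficiency in (a).* It is enough to treat $(a^*,b^*)$. Condition on the values and the order. Consider a failure with predecessor set $A$, and put $W=\sum_{i\in A}V_i$. Write $\varepsilon_i=e^{\sigma Z_i}$, $N_0=-Z_0$, and $N_i=(Z_i-Z_0)/\sqrt2$ for $i\in A$. If the failure is not tested, then by (3),

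$$
\frac C{C+W}\,e^{\sigma(N_0-z)}+\sum_{i\in A}\frac{V_i}{C+W}\,e^{\sqrt2\sigma(N_i-z)}\ge\frac T{C+W}>1 .
$$

Since $\sqrt2\sigma\le z$, Lemma 10 bounds the probability of this event by $\alpha$. Thus $\mathrm{SENS}\ge(1-\alpha)\,\mathrm{SENS}_{\rm IND}$.

*Necessity in (a).* First let $V$ take only the values $0$ and $v$. Fix $K$, and let $p\to0$ and $v\downarrow C$. A given failure is the only nonzero sample with probability tending to one. So $\mathrm{SENS}/\mathrm{SENS}_{\rm IND}\to\Pr(\varepsilon_0>a)$, and the guarantee forces $a\le a^*$.

Next take the perfect score and the distributions used for the lower bounds in Appendix A.5. The same argument, with $\varepsilon_0-b\varepsilon'$ in place of $\varepsilon_0-\varepsilon'$, shows that as $L\to\infty$,

$$
\mathrm{SENS}_{\rm IND}\to1,\qquad \mathrm{SENS}\to1-\beta\,\Phi\Big(\frac{\log b}{\sqrt2\sigma}\Big).
$$

Letting $K\to\infty$ gives $\beta\to1$, which forces $b\le b^*$.

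*Proof of (b).* With $A$ and $W$ as in the proof of sufficiency, a failure of value $v$ is tested if both

$$
E_1=\{\varepsilon_0v>C\}\quad\text{and}\quad E_2=\Big\{\varepsilon_0W\ge b^*\sum_{i\in A}V_i\varepsilon_i\Big\}
$$

occur. If $W>0$, Lemma 10 with $u_i=V_i/W$ gives $\Pr(E_2)\ge1-\alpha$. If $W=0$, then $E_2$ is certain. Inequality (10) holds for these events for the same reason as before, so the failure is found with probability at least $(1-\alpha)d(v)^2$. Jensen's inequality completes the proof. ∎
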